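# Do Buying Cascades Survive When a Refusal Is Believed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Bistritz, Heydaribeni and Anastasopoulos, in which $N$ players with binary signals about a product are repeatedly called at random and may buy or wait. The game has many perfect Bayesian equilibria, and the classical myopic cascade is one of them for every discount factor $\delta$. These equilibria were derived under the convention that a refusal during a buying cascade is ignored. We ask what happens if it is read as bad news.

Let $\delta<1$ and $\rho=N(1-\delta)/\delta$. Call an equilibrium *eager* if a player with an unrevealed good signal buys whenever buying has nonnegative expected value. If an unexpected refusal is attributed to a bad signal and indifferent players follow their signals, there is exactly one eager equilibrium. We compute it by a recursion and find its cascade threshold for large $N$ in closed form. Any fixed degree of suspicion, however small, already makes the probability of a herd on a bad product $O(\rho)+e^{-\Omega(N)}$ in every eager equilibrium. Under full attribution, the same bound holds in all equilibria in which nobody reacts to the actions of a player whose signal is already public. Some restriction on strategies is necessary: for small $\rho$ and $N\ge7$, an early cascade can be sustained by withholding all information from a dissenter until she buys.

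## I. Introduction

A customer who doubts a popular product may decline it today and reconsider later. Whether this is worthwhile depends on what she expects to learn in the meantime. If everyone else buys regardless of private information, she learns nothing. If her refusal makes others hesitate, their choices become informative again, and she benefits from observing them. A player who acts more than once may therefore have a selfish reason to break a cascade.

This motive is absent from the classical models of informational cascades [2]–[4]. Each player there acts once and does not care how her action is interpreted. Cascades in such models can be broken by players who are forced to follow their signals [5] or who make payoff-sensitive errors [6]. In [6], a departure from a cascade is informative because errors really occur.

Models with endogenous timing [7]–[9] let players wait and can have several equilibria [8], but their players move simultaneously. Migrow [10] considers two patient players with reversible actions. He shows that, for symmetric signals, myopic play is an equilibrium under two opposite rules for off-equilibrium beliefs.

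The closest work is that of Bistritz, Heydaribeni and Anastasopoulos [1], whose model we use. They characterize a class of perfect Bayesian equilibria (PBE) by a fixed-point equation with many solutions. The myopic cascade is a solution for every $\delta$ [1, Th. 3]. For each $N$ and sufficiently large $\delta$, another solution makes a cascade on a bad product exponentially unlikely [1, Th. 8]. Patience is thus compatible with both outcomes. Throughout [1], beliefs stay unchanged after an action that neither type of the acting player was supposed to take.

We ask which outcomes remain if an unexpected refusal counts as evidence of a bad signal. This reading is natural. Whatever the others do afterwards, a refusal that is weakly profitable with a good signal is strictly profitable with a bad one. This is the comparison behind the divinity and D1 refinements of signaling games [11], [12]. To our knowledge, its effect on this game has not been studied.

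Our first contribution is a selection theorem. Suppose that an unexpected refusal is fully attributed to a bad signal and that indifferent players follow their signals. Then the fixed-point equation becomes a recursion with one solution. This solution is the only eager equilibrium, even among asymmetric and history-dependent ones. We determine its cascade threshold as $N\to\infty$ with $\rho$ fixed.

Our second contribution shows that ignoring refusals is a knife-edge assumption. Suppose only that an unexpected refusal multiplies the odds of a good signal by at most some $\kappa<1$. Then every eager equilibrium has a herd on a bad product with probability $O(\rho)+e^{-\Omega(N)}$, with constants depending on $\kappa$ and the signal quality. No player makes an error on the equilibrium path.

Our final contribution concerns equilibria in which players with good signals may delay. Under full attribution the bound still holds, provided that nobody reacts to the later actions of a player whose signal is public. The proof uses the imitation principle of [13], [14] to bound the delay. We also show that the bound fails without the proviso.

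Section II states the model, and Section III introduces the belief restriction. Section IV contains the selection theorem and Section V the results on cascades. Sections VI and VII give numerical values and conclusions. The longer proofs are in the appendices.

### A. Notation

We write $z^+=\max\{z,0\}$ and $\delta^\infty=0$. The symbols $\mathbb P_\pm$ and $\mathbb E_\pm$ denote probability and expectation given $V=\pm1$. The *maximal inequality* says that a nonnegative supermartingale started at $M_0$ reaches $[a,\infty)$ with probability at most $M_0/a$.

## II. Problem Formulation

A product has value $V\in\{-1,1\}$, with both values equally likely. Each of $N$ players privately observes a signal $X^n\in\{-1,1\}$. Given $V$, the signals are independent, and each differs from $V$ with probability $p\in(0,1/2)$. A player is an *optimist* if her signal is $1$ and a *pessimist* otherwise.

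At each turn one of the $N$ players is called, uniformly and independently of everything else. If she has not yet bought, she may buy or refuse. All calls and actions are public. Buying at turn $t$ pays $\delta^tV$, where $0<\delta<1$, and never buying pays $0$. Strategies may be mixed and may depend on the whole public history. Put

$$q=\frac{1-p}{p},\qquad r=2\sqrt{p(1-p)},\qquad \rho=\frac{N(1-\delta)}{\delta},\qquad \beta=\frac1{1+\rho}.$$

The time $G$ until a given player's next call is geometric with mean $N$, so $\mathbb E\,\delta^G=\beta$. Both $1-\beta$ and $N(1-\delta)$ are at most $\rho$.

Beliefs at a public history $h$ are described by numbers $\lambda^n\in[0,\infty]$, initially equal to $1$. The number $\lambda^n$ is the likelihood ratio of player $n$'s past actions for an optimist against a pessimist. Given $V=v$ and $h$, the signals are independent, and the odds of $X^n=1$ are $q^v\lambda^n$. Define

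$$\ell^n=\frac{1+q\lambda^n}{q+\lambda^n}=\mathbb E_-[q^{X^n}\mid h],\qquad L=\prod_n\ell^n .$$

The public odds of $V=1$ are $L$. As in [1], player $n$ with signal $x$ uses the public conditional beliefs about the other signals, and her own odds of $V=1$ are

$$O=q^xL/\ell^n. \tag{1}$$

A player is *revealed* if $\lambda^n\in\{0,\infty\}$. She is *active* if she is not revealed and has not bought.

The number $\lambda^n$ changes only when player $n$ is called while active. Suppose that her two types then buy with probabilities $\gamma_+$ and $\gamma_-$. By Bayes' rule, a purchase multiplies $\lambda^n$ by $\gamma_+/\gamma_-$, and a refusal multiplies it by $(1-\gamma_+)/(1-\gamma_-)$. An action is *unexpected* if its ratio is $0/0$. As in [1], an unexpected purchase leaves beliefs unchanged. It remains to specify the effect of an unexpected refusal.

## III. Suspicious Perfect Bayesian Equilibria

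### A. Definitions

An *equilibrium* consists of strategies and beliefs of the above form such that each type of each player acts optimally after every history.

**Definition 1.** Let $0\le\kappa<1$. An equilibrium is *$\kappa$-suspicious* if every unexpected refusal multiplies the player's $\lambda^n$ by a factor in $[0,\kappa]$. The factor may depend on the history.

In [1] the factor is $1$. When $\kappa=0$, a player who refuses unexpectedly is revealed as a pessimist.

**Definition 2.** An equilibrium is *eager* if every active optimist buys when called with odds at least $1$. It is *non-retaliatory* if no player's strategy depends on actions that other players take after they have been revealed. It obeys the *tie rule* if an indifferent player buys exactly when she is an optimist.

The explicit equilibria of [1, Ths. 3 and 4] are eager and non-retaliatory.

### B. The Incentive to Refuse

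Consider a called player with odds $O$, and number the current turn $0$. We multiply her payoffs by $1+O$. Buying now then pays $O-1$, and a plan with purchase time $T$ pays

$$O\,\mathbb E_+\delta^T-\mathbb E_-\delta^T. \tag{2}$$

By conditional independence, the two expectations depend on the plan but not on her signal.

**Lemma 1.** *Fix the other players' strategies. If buying is optimal for a pessimist, it is strictly optimal for the optimist at the same history.*

*Proof.* A plan that starts with a refusal has $a=\mathbb E_+\delta^T\le\delta$. With $b=\mathbb E_-\delta^T$, its advantage over buying is $(1-b)-O(1-a)$. This decreases in $O$ at rate at least $1-\delta$. ∎

Hence $\gamma_->0$ implies $\gamma_+=1$. In a suspicious equilibrium, therefore, $\lambda^n$ never increases before player $n$ buys. Until then $1/q\le\ell^n\le1$.

Now suppose that the called player refuses and keeps refusing. Let $O_t$ be her odds after turn $t$, so that $O_0=O$. The likelihood ratio of her observations is $O_t/O$. Thus $O_t$ is a $\mathbb P_-$-martingale and $1/O_t$ is a $\mathbb P_+$-martingale.

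**Lemma 2.** *If buying is optimal, then $O\ge1$, and for every stopping time $\tau$ and every $z<1$,*

$$(1-z)\,\mathbb P_-(\tau=\infty\text{ or }O_\tau\le z)\le O\big(\rho+\mathbb E_+[1-\delta^\tau]\big). \tag{3}$$

*Proof.* Never buying pays $0$, so $O\ge1$. The player can also refuse through turn $\tau$, and then buy at her next call if $O_\tau>1$ and never otherwise. This pays

$$\beta\,\mathbb E_-[\delta^\tau(O_\tau-1)^+]\ \ge\ \beta O\,\mathbb E_+\delta^\tau-\mathbb E_-[\delta^\tau\min\{1,O_\tau\}],$$

and it cannot exceed $O-1$. Rearranging and using $1-\beta\delta^\tau\le\rho+1-\delta^\tau$ gives (3). ∎

## IV. Equilibrium Selection Through a Recursion

With pure strategies and $\kappa=0$, every $\lambda^n$ lies in $\{0,1,\infty\}$. Let $y$ be the sum of the revealed signals, so that $L=q^y$, and let $m$ be the number of active players. In the notation of [1], $m=N-w$. Put

$$v(y)=\frac{q^y-1}{q^y+1},\qquad \pi(y)=\frac{p+(1-p)q^y}{1+q^y}.$$

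These are the public expectation of $V$ and the public probability that an active player is an optimist.

**Recursion 1.** For integers $y\ge-2$, let $W(y,0)=\beta v(y)^+$. For $m\ge1$, let

$$R_m=\{y\ge-1:\ W(y-1,m-1)\ge v(y-1)\}.$$

For $y\notin R_m$, let $W(y,m)=\beta v(y)^+$. For $y\in R_m$, let

$$A(y,m)=\pi(y)W(y+1,m-1)+(1-\pi(y))W(y-1,m-1),$$

$$W(y,m)=\max\left\{\frac{mA(y,m)}{m+\rho},\ \frac{mA(y,m)+v(y)}{m+1+\rho}\right\}. \tag{4}$$

The quantity $W$ will be the value of waiting for a revealed pessimist, and $R_m$ the set of states at which signals are revealed. No fixed point appears, because a refusal at $y\ge-1$ leads to $(y-1,m-1)$ whether or not it was expected.

**Lemma 3.** *The function $W$ is nondecreasing in $m$. Moreover, $R_m=\{-1,\dots,K_m-1\}$ for integers $2=K_1\le K_2\le\cdots$.*

*Proof.* See Appendix A. ∎

**Theorem 1 (Uniqueness).** *For every $N$ and $\delta\in(0,1)$, there is exactly one eager $0$-suspicious equilibrium that obeys the tie rule. In it, $y\ge-2$ always, and an active player*

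- *refuses if $y=-2$;*
- *follows her signal if $-1\le y<K_m$;*
- *buys if $y\ge K_m$.*

*It is also the only $0$-suspicious equilibrium obeying the tie rule in which a player's action depends only on her signal, on whether she is revealed, and on $(y,m)$. Its strategies, as functions of these variables, remain an equilibrium if unexpected refusals are ignored.*

*Proof.* See Appendix A. ∎

The last two assertions concern the strategy class of the quadratic fixed-point equation of [1]. They say that believing a refusal selects one of its solutions. The next theorem identifies that solution in a large market. For $K\ge2$, define the strictly decreasing sequence

$$\rho_K=\frac{(q-1)^2(q+1)}{(1-q^{1-K})(q^{K+2}-1)},\qquad\text{and let}\qquad K^*=\min\{K\ge2:\rho_K\le\rho\}.$$

**Theorem 2.** *For fixed $p$ and $\rho$, we have $K_m\le K^*$ for all $m$, with equality for all sufficiently large $m$.*

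*Proof.* See Appendix B. ∎

In particular, the myopic threshold $2$ is selected for all $m$ exactly when $\rho\ge\rho_2=q/(1+q^2)$.

## V. Informational Cascades

Since we allow mixed strategies, we use a broad notion of herding.

**Definition 3.** A *buying herd* occurs if play reaches a turn at which the called player would buy with positive probability if she were a pessimist. We write $P_{\rm bad}$ for the probability of a buying herd given $V=-1$.

Every cascade in which players buy regardless of their signals is a buying herd.

Consider the equilibrium of Theorem 1, and let $N\to\infty$ with $\rho$ fixed. With probability tending to one, $y$ reaches $-2$ or $K^*$ before anyone is called twice and while $K_m=K^*$. Optional stopping for the $\mathbb P_-$-martingale $q^y$ gives

$$P_{\rm bad}\longrightarrow\frac{q^2-1}{q^{K^*+2}-1}. \tag{5}$$

This limit is of order $\rho$ as $\rho\to0$. We now bound $P_{\rm bad}$ over whole classes of equilibria, for all $N$ and $\delta$.

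### A. The Case of Arbitrarily Small Suspicion

**Theorem 3.** *Let $\kappa<1$ and $\theta=(1+q\kappa)/(q+\kappa)$. Choose $s\in[r,1)$ with $s^2>\theta$. Every eager $\kappa$-suspicious equilibrium satisfies*

$$P_{\rm bad}\le\frac{\rho+s^N}{c},\qquad c=\frac{p(1-2p)^3}{3}\Big(1-\frac{\sqrt\theta}{s}\Big).$$

*For $\kappa=0$ one may take $s=r$.*

*Proof.* See Appendix C. ∎

Cascades unravel from below. At the lowest odds at which pessimists buy, a refusal moves the public belief into a region where signals are revealed. A patient pessimist prefers this to buying, so those lowest odds must be high. If refusals are ignored, by contrast, the myopic equilibrium is eager and has $P_{\rm bad}\ge p^2$ for all $N\ge3$ and all $\delta$.

### B. The Case of Optimists Who Delay

Without eagerness, optimists may wait for one another and reveal their signals gradually. A dissenter then has no immediate guarantee that information will arrive soon enough.

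**Theorem 4.** *There is a constant $C$, depending only on $p$, such that every non-retaliatory $0$-suspicious equilibrium satisfies*

$$P_{\rm bad}\le C(\rho+r^N).$$

*Proof.* See Appendix D. ∎

The main point is that the dissenter can copy any other player. If she gains nothing by waiting, then nobody else gains much by waiting. This forces optimists to buy quickly, which supplies the information she needs.

The equilibrium of Theorem 1 satisfies the hypotheses of Theorems 3 and 4, so neither is vacuous. By (5), the term $\rho$ has the right order.

The base $r$ cannot be lowered either. Let $N\ge3$ and list the signals in order of first call. Suppose that all partial sums are positive and the total is $1$ or $2$. In the equilibrium of Theorem 1 a buying herd then occurs, at the latest when a pessimist is recalled after all signals are revealed. By the ballot theorem, this event has $\mathbb P_-$-probability of order $N^{-3/2}r^N$.

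### C. The Case of Retaliation

The assumptions on strategies in Theorems 3 and 4 cannot be removed.

**Theorem 5.** *Let $N\ge7$ and $\rho\le(q-1)/(64q^3)$. There is a pure $0$-suspicious equilibrium with the following property. Given $V=-1$, with probability at least $p^2$, a buying herd occurs and at least $N-4$ players buy.*

*Proof.* See Appendix E. ∎

In this equilibrium the dissenter is believed, but all active players then wait until she has bought. They are willing to wait because learning resumes after she leaves.

## VI. Numerical Results

The table evaluates $K^*$ and the limit (5). The first row also gives the values of the myopic equilibrium, which exists for every $\rho$ when refusals are ignored.

| $\rho$ | $K^*$, $p=0.4$ | Limit of $P_{\rm bad}$, $p=0.4$ | $K^*$, $p=0.1$ | Limit of $P_{\rm bad}$, $p=0.1$ |
|---|---|---|---|---|
| $1$ | 2 | $0.31$ | 2 | $1.2\times10^{-2}$ |
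| $0.1$ | 4 | $0.12$ | 3 | $1.4\times10^{-3}$ |
| $0.01$ | 9 | $0.015$ | 4 | $1.5\times10^{-4}$ |
| $0.001$ | 14 | $0.0019$ | 5 | $1.7\times10^{-5}$ |

## VII. Conclusions

When players can return to the market, the interpretation of a refusal decides whether early buying cascades can persist. Among eager equilibria, full attribution and a tie rule give uniqueness, and any fixed suspicion makes herds on a bad product rare when $\rho$ is small and $N$ is large. Under full attribution, such herds can remain likely in this regime only if players react to actions that carry no information.

We have not proved uniqueness for $0<\kappa<1$ or for optimists who delay. Our results also leave the opposite error in place: in the selected equilibrium, two initial bad signals still stop all purchases of a good product.

## Appendix A. Proofs of Lemma 3 and Theorem 1

Call $f$ *harmonic* if $f(y)=\pi(y)f(y+1)+(1-\pi(y))f(y-1)$. Every function $(a+bq^y)/(1+q^y)$ is harmonic, including $v$.

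The first term in (4) is a weighted average of $A$ and $0$, with weights $m$ and $\rho$. The second is a weighted average of $A$ and $\beta v(y)$, with weights $m$ and $1+\rho$.

**Proof of Lemma 3.** If $W(\cdot,m-1)\ge\beta v^+$, Jensen's inequality gives $A(y,m)\ge\beta v(y)^+$. Hence $W\ge\beta v^+$ everywhere, by induction. In particular, $W(\cdot,1)\ge W(\cdot,0)$.

Suppose that $W(\cdot,m)\ge W(\cdot,m-1)$. Then $R_m\subseteq R_{m+1}$. For $y\notin R_m$ we have $W(y,m)=\beta v(y)^+\le W(y,m+1)$. For $y\in R_m$ we have $A(y,m+1)\ge A(y,m)\ge\beta v(y)^+$, so neither weighted average decreases. This proves monotonicity.

Since $W\ge0$, the set $R_m$ contains $-1,0,1$. If $y\ge2$ and $y\notin R_m$, then

$$W(y,m-1)\le W(y,m)=\beta v(y)<v(y).$$

Thus $y+1$ belongs to neither $R_m$ nor $R_{m+1}$. As $2\notin R_1$, every $R_m$ is a finite interval of the stated form. ∎

**Proof of Theorem 1.**

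*Values.* Suppose that active players use the stated rule. Consider a revealed pessimist who has not bought, just after a turn that ends in state $(y,m)$. If $y\notin R_m$, then $y$ never changes again, by Lemma 3, and her value is $\beta v(y)^+$.

If $y\in R_m$, we condition on the next call. By induction on $m$, her value $W$ solves

$$W=\frac\delta N\big[mA(y,m)+\max\{v(y),W\}+(N-m-1)W\big].$$

Equivalently,

$$(m+1+\rho)W=mA(y,m)+\max\{v(y),W\}. \tag{6}$$

The unique solution is (4).

*Existence.* Let revealed players solve their stopping problems optimally, using the tie rule. Their actions affect nobody. Since $\delta<1$, it suffices to check one-step deviations by active players.

At $y=-2$, both types have odds below $1$ and refuse. At $y\ge-1$, a pessimist compares $v(y-1)$ with $W(y-1,m-1)$, so the stated rule is optimal for her.

An optimist who refuses at $y\ge-1$ is revealed as a pessimist. By (1), her later odds are $O_t=q^{y_t+2}\ge1$. Hence $O_t-1$ is a nonnegative $\mathbb P_-$-martingale, and any plan pays $\mathbb E_-[\delta^T(O_T-1)]\le O-1$. Buying is therefore optimal.

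*Uniqueness.* The tie rule makes all strategies pure. An active player buys only if $y\ge-1$, so $y\ge-2$ after every history. We show by induction on $m$ that active players use the stated rule.

At $y=-2$ they refuse. At $y\ge-1$ the optimist buys, by eagerness. A refusal thus leads to $(y-1,m-1)$, whether expected or not. By the induction hypothesis, it is worth $W(y-1,m-1)$ to the pessimist. She therefore refuses exactly when $y\in R_m$. The actions of revealed players are then fixed by optimality and the tie rule.

*The last two assertions.* Suppose that actions depend only on the listed variables, and that an active optimist refuses at $y\ge-1$. By Lemma 1, all active players refuse in this state. She learns nothing by waiting, so buying is optimal, contrary to the tie rule. Hence such an equilibrium is eager.

Finally, unexpected refusals occur only at $y\ge K_m\ge2$. If they are ignored, $y$ stays fixed, and buying remains optimal there. All other comparisons are unchanged. ∎

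## Appendix B. Proof of Theorem 2

For $K\ge2$, let

$$H_K(y)=\frac{(q^y-q^{-2})(q^K-1)}{(q^K-q^{-2})(1+q^y)}.$$

This is the unique harmonic function on $\{-2,\dots,K\}$ with boundary values $0$ and $v(K)$. For $-2<y<K$ we have $H_K(y)>v(y)^+$, because the chord of $(z-1)^+$ over $[q^{-2},q^K]$ lies strictly above it in the interior. A direct calculation gives

$$\frac{H_K(K-1)}{v(K-1)}=\frac{(q^{K+1}-1)(q^K-1)}{(q^{K-1}-1)(q^{K+2}-1)}=1+\rho_K. \tag{7}$$

Take $K=K^*$. We show by induction on $m$ that $W(y,m)\le\beta H_K(y)$ on $\{-2,\dots,K\}$, strictly in the interior. This holds for $m=0$. If it holds for $m-1$, then (7) gives

$$W(K-1,m-1)<\beta H_K(K-1)\le v(K-1),$$

so $K_m\le K$. For $y\notin R_m$ the claim is immediate. For $y\in R_m$, each term in (4) averages $A(y,m)\le\beta H_K(y)$ with a number strictly below $\beta H_K(y)$. This completes the induction.

By Lemma 3, $K_m$ is eventually equal to some $K\le K^*$, and $W(y,m)$ converges as $m\to\infty$. Dividing (6) by $m$ shows that the limit is harmonic for $-2<y<K$. It therefore equals $\beta H_K$.

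Since $K\notin R_m$, we have $W(K-1,m-1)<v(K-1)$. In the limit, $\beta H_K(K-1)\le v(K-1)$. By (7), $\rho_K\le\rho$, so $K=K^*$. ∎

## Appendix C. Proof of Theorem 3

Call an active player *fresh* if $\lambda^n=1$. Put $\alpha=\sqrt\theta/s$. We have $1/q\le\theta\le\alpha<1$, $\alpha\ge q^{-1/2}$ and $c\le1/q$.

**Claim.** *At any history, suppose that a pessimist with odds $O$ buys with positive probability while $m$ other players are fresh. Then $\rho O+\sqrt O\,s^m\ge c$.*

We use induction on $m$. The case $m=0$ follows from $O\ge1$. Suppose that the claim holds below $m$ and fails for player $n$.

Let her refuse and keep refusing. If she was active, Lemma 1 shows that her first refusal either reveals her or is unexpected. In every case $\lambda^n\le\kappa$ from then on, so $1/q\le\ell^n\le\theta$.

Let $m_t$ be the number of fresh players after turn $t$, and define

$$\Psi_t=\rho O_t+\sqrt{O_t}\,s^{m_t},\qquad \tau=\inf\{t\ge0:\ \alpha\Psi_t\ge c\ \text{ or }\ O_t\le1/q\}.$$

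For $t<\tau$ we have $\sqrt{O_t}\,s^{m_t}<q^{-1/2}<\sqrt{O_t}$, and so $m_t\ge1$.

*Step 1: fresh players reveal their signals.* Let $t<\tau$, and suppose that a fresh player is called next. As an optimist she has odds $q^2O_t\ell^n\ge qO_t>1$, and she buys.

As a pessimist she has odds $O'=O_t\ell^n\le\theta O_t$, and she faces $m_t-1<m$ other fresh players. Since

$$\rho O'+\sqrt{O'}\,s^{m_t-1}\le\alpha\Psi_t<c,$$

she refuses, by the induction hypothesis.

*Step 2: the gain from waiting.* Under $\mathbb P_-$, revealing a fresh signal multiplies $\sqrt{O_t}$ by a factor of mean $r\le s$ and lowers $m_t$ by one. At other turns $m_t$ is unchanged, and the conditional mean of $\sqrt{O_t}$ does not increase, by Jensen's inequality.

Thus $\Psi_{t\wedge\tau}$ is a $\mathbb P_-$-supermartingale with $\Psi_0<c$. It reaches $c/\alpha$ with probability at most $\alpha$. With $z=1/q$, the left side of (3) is therefore at least

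$$(1-1/q)(1-\alpha)\ge(1-2p)(1-\alpha). \tag{8}$$

*Step 3: the cost of waiting.* In the same way, $O_t^{-1/2}r^{m_t-m}$, stopped at $\tau$, is a $\mathbb P_+$-supermartingale that starts at a value at most $1$. If $t<\tau$ and $m_t=i$, then $O_t^{-1/2}>s^i\ge r^i$, so this process exceeds $r^{2i-m}$.

Level $m_t=i$ is therefore visited before $\tau$ with probability at most $\min\{1,r^{m-2i}\}$. By Step 1, a visit lasts at most $N/i$ turns on average. Summing separately over $i>m/2$ and $i\le m/2$ gives

$$\mathbb E_+\tau\le N\sum_{i=1}^m\frac{\min\{1,r^{m-2i}\}}{i}\le N\Big(1+\frac1{1-r^2}\Big).$$

Now $1-\delta^\tau\le(1-\delta)\tau$ and $1-r^2=(1-2p)^2$. Since $\rho O<c$, the right side of (3) is at most

$$\frac{3\rho O}{(1-2p)^2}<p(1-2p)(1-\alpha).$$

This contradicts (8) and proves the claim.

*The equilibrium path.* From the start of the game, consider $\Phi_t=\rho L_t+\sqrt{L_t}\,s^{m_t}$. We check inductively that, until $\Phi_t$ reaches $c$, every player is fresh or revealed and no pessimist would buy.

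For a revealed pessimist, the quantity in the claim equals $\Phi_t$. For a fresh pessimist it equals $\rho L_t/q+\sqrt{L_t/q}\,s^{m_t-1}$, which is at most $\Phi_t$ because $qs^2>1$. Both therefore refuse while $\Phi_t<c$. A called fresh player then reveals her signal if $L_t\ge1/q$, and refuses with either signal otherwise.

As in Step 2, $\Phi_t$ stopped on reaching $c$ is a $\mathbb P_-$-supermartingale. It starts at $\rho+s^N$, and the maximal inequality gives the theorem. ∎

## Appendix D. Proof of Theorem 4

Define the following constants, which depend only on $p$:

$$g=q^{1/4},\qquad \zeta=1-q^{-1/2},\qquad \eta=\frac{\zeta^2}{q^2},\qquad C_1=1+\frac4{q-1/q},\qquad C_2=1+\frac{qC_1}{\eta}.$$

Choose $c\in(0,1)$ so small that

$$\zeta\Big(\frac{g-1}{g+1}-q^{1/8}\sqrt c\Big)\ge C_2c. \tag{9}$$

Consider a called pessimist $n$ with odds $O$, and let $S$ be the set of other active players. If she learned all their signals, her odds would be

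$$\Lambda=O\prod_{j\in S}\frac{q^{X^j}}{\ell^j}.$$

Define her *index* as $\mathbb E_-[\rho\Lambda+\sqrt\Lambda]$, conditional on the current history.

**Claim.** *At any history, a pessimist who buys with positive probability has index at least $c$.*

We use induction on $|S|$. If $S$ is empty, the index is at least $\sqrt O\ge1$. Suppose that the claim holds for smaller sets and fails for player $n$.

Let her refuse and keep refusing. By Lemma 1 and $\kappa=0$, she is now revealed as a pessimist, so $L_t=O_t$. By non-retaliation, the law of the other players' actions does not depend on her later actions. Let $h_t$ be the history after turn $t$, and put

$$\Psi_t=\mathbb E_-[\rho\Lambda+\sqrt\Lambda\mid h_t],\qquad \tau^\uparrow=\inf\{t:\Psi_t\ge c\}.$$

The process $\Psi_t$ is a bounded $\mathbb P_-$-martingale, and $\rho O\le\Psi_0<c$.

*Step 1: active pessimists refuse before $\tau^\uparrow$.* As long as every member of $S$ is active or revealed, we have almost surely

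$$\Lambda=O_t\prod_{j\text{ active at }t}\frac{q^{X^j}}{\ell^j_t}. \tag{10}$$

The index of an active pessimist $j$ is then obtained by setting $X^j=-1$ in (10), so it is at most $\Psi_t$. If $t<\tau^\uparrow$, she refuses, by the induction hypothesis. A purchase by an active player therefore reveals an optimist. It follows that (10) holds for all $t\le\tau^\uparrow$.

*Step 2: $\mathbb P_-(\tau^\uparrow<\infty)\le2/(1+g)$.* A refusal cannot increase $\Psi_t$. Before $\tau^\uparrow$, a purchase by an active player $j$ multiplies $\Psi_t$ by at least $g^2$. Indeed, it changes $\mathbb E_-[q^{X^j}\mid h_t]\le1$ to $q$, and $\mathbb E_-[q^{X^j/2}\mid h_t]\le1$ to $\sqrt q$.

Let $\sigma$ be the first time at which an active player buys or $\Psi_t<c/g$. Then $\sigma\le\tau^\uparrow$. On $\{\sigma<\infty\}$, the number $x=\Psi_\sigma/c$ satisfies $x<1/g$ or $x\ge g$. In both cases $\min\{1,x\}\le(1+x)/(1+g)$. The maximal inequality applied from time $\sigma$ gives

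$$\mathbb P_-(\tau^\uparrow<\infty)\le\mathbb E_-\big[\min\{1,\Psi_\sigma/c\};\ \sigma<\infty\big]\le\frac2{1+g}.$$

*Step 3: the gain from waiting.* Put $w^j_t=\mathbb P_-(X^j=1\mid h_t)$, and let $Z_t$ be the sum of $w_t^j$ over the active players. Then $Z_0>0$. Define

$$\tau=\inf\{t:\ \Psi_t\ge c,\ \text{ or }\ O_t\le q^{-1/2},\ \text{ or }\ Z_t\le\eta Z_0\}.$$

We bound the third way of stopping using the martingale $J_t=\mathbb E_-[\Lambda^{1/4}\mid h_t]$.

For $j\in S$, let $\xi=q^{X^j/4}$. Since $w_0^j\le1/2$,

$$\frac{(\mathbb E_-\xi)^2}{\mathbb E_-\xi^2}=1-\frac{\operatorname{Var}_-\xi}{\mathbb E_-\xi^2}\le1-w_0^j(1-w_0^j)\zeta^2\le e^{-\zeta^2w_0^j/2}.$$

We multiply over $j$ and use $\mathbb E_-\sqrt\Lambda<c$. This gives $J_0\le\sqrt c\,e^{-\zeta^2Z_0/4}$.

On the other hand, $q\ell^j_t=1+(q^2-1)w^j_t\le e^{q^2w^j_t}$. For $t\le\tau$, (10) therefore gives $J_t\ge O_t^{1/4}e^{-q^2Z_t/4}$.

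If $\tau<\infty$, $O_\tau>q^{-1/2}$ and $Z_\tau\le\eta Z_0$, it follows that $J_\tau\ge q^{-1/8}e^{-\zeta^2Z_0/4}$. This event has $\mathbb P_-$-probability at most $q^{1/8}\sqrt c$. Together with Step 2, we obtain

$$\mathbb P_-(\tau=\infty\text{ or }O_\tau\le q^{-1/2})\ge\frac{g-1}{g+1}-q^{1/8}\sqrt c. \tag{11}$$

*Step 4: optimists buy quickly.* Fix $j\in S$, and let $T_j$ be her purchase time. For $x=\pm1$, put

$$a_x=\mathbb E_+[\delta^{T_j}\mid X^j=x],\qquad b_x=\mathbb E_-[\delta^{T_j}\mid X^j=x],\qquad o_x=\frac{q^xO}{\ell_0^j},\qquad \mu_x=\mathbb P_-(X^j=x).$$

Then $O\,\mathbb P_+(X^j=x)=\mu_xo_x$. The advantage of type $x$'s equilibrium plan over buying at her first call is

$$d_x=o_xa_x-b_x-\beta(o_x-1)\ge0.$$

Player $n$ could refuse now and buy at her first call after $T_j$. Since buying now is optimal for her, (2) gives

$$O-1\ge\beta\sum_x\mu_x(o_xa_x-b_x)=\beta\sum_x\mu_xd_x+\beta^2(O-1).$$

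As $1/\beta-\beta\le2\rho$ and $\mu_{-1}\ge1/2$, we obtain $d_{-1}\le4\rho O$.

The pessimist type of $j$ could follow the optimist's plan. Also $a_1\le\beta$ and $\ell_0^j\le1$. Hence

$$d_{-1}\ge d_1+(o_1-o_{-1})(\beta-a_1)\ge(q-1/q)\,O\,(\beta-a_1).$$

Combining the two bounds on $d_{-1}$ with $1-\beta\le\rho$ yields

$$\mathbb E_+[1-\delta^{T_j}\mid X^j=1]\le C_1\rho. \tag{12}$$

*Step 5: the cost of waiting.* For an active player,

$$\mathbb P_+(X^j=1\mid h_t)=qw^j_t/\ell^j_t\in[qw^j_t,\ q^2w^j_t].$$

Since $Z_t>\eta Z_0$ on $\{\tau>t\}$, we get

$$q\eta Z_0\,\mathbb P_+(\tau>t)\le\sum_{j\in S}\mathbb P_+(X^j=1,\ T_j>t).$$

Multiply by $(1-\delta)\delta^t$, sum over $t\ge0$, and apply (12). This gives

$$q\eta Z_0\,\mathbb E_+[1-\delta^\tau]\le q^2Z_0C_1\rho.$$

The right side of (3) is thus at most $C_2\rho O<C_2c$. With $z=q^{-1/2}$, its left side is at least $C_2c$, by (9) and (11). This contradiction proves the claim.

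*The equilibrium path.* Let $\Lambda^*=q^{\sum_nX^n}$, and consider the martingale $\Phi_t=\mathbb E_-[\rho\Lambda^*+\sqrt{\Lambda^*}\mid h_t]$. It starts at $\rho+r^N$.

As in Step 1, until $\Phi_t$ reaches $c$, every player is active or revealed, and every called pessimist has index at most $\Phi_t$. By the claim, no buying herd occurs before then. The maximal inequality gives the theorem with $C=1/c$. ∎

## Appendix E. Proof of Theorem 5

We use the state $(y,m)$ of Section IV and three phases. Play starts in Phase I.

- **Phase I.** Active players refuse at $y=-2$, follow their signals at $y\in\{-1,0,1\}$, and buy at $y=2$. If an active player refuses at $y=2$, she becomes the *dissenter* and Phase II starts. Otherwise, Phase III starts when $m$ falls to $4$.
- **Phase II.** Here $y=1$ and $m\ge4$. Active players refuse, and the dissenter buys when called. Phase III starts as soon as the dissenter or an active player buys.
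- **Phase III.** Everyone follows the equilibrium of Theorem 1.

In the first two phases, revealed players other than the dissenter use pure best responses. Their actions affect nobody. We check the remaining one-step deviations.

*Phase I.* At $y\le1$, a pessimist has odds at most $1$, so refusing is optimal. The same holds for an optimist at $y=-2$. At $y\ge-1$, buying is optimal for an optimist by the argument in Appendix A, since $y$ never falls below $-2$.

At $y=2$, a pessimist has odds $q>1$. If she refuses, she learns nothing until she buys. She therefore buys at once.

*Phase II.* For the same reason, the dissenter buys with either signal. An active pessimist has odds $1$, so refusing is optimal for her.

An active optimist has odds $q^2$. Let $T$ be her first call after the dissenter buys, so that $\mathbb E_\pm\delta^T=\beta^2$. Her prescribed plan is to buy at $T$ unless $y_T=-2$, in which case her odds are $1/q$. It pays

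$$\mathbb E_-[\delta^T(O_T-1)^+]\ge q^2\beta^2-1+(1-1/q)\,\mathbb P_-(y_T=-2).$$

The event $y_T=-2$ occurs if the first three active players called in Phase III are other players and are all pessimists. This has $\mathbb P_-$-probability $\frac{m-3}{m}(1-p)^3\ge\frac1{32}$. Since $\beta^2\ge1-2\rho$, her plan pays at least

$$q^2-1-2q^2\rho+\frac{1-1/q}{32}\ \ge\ q^2-1.$$

Refusing is therefore optimal, and the profile is an equilibrium.

Given $V=-1$, the first two distinct players called are both optimists with probability $p^2$. Then $y=2$ and $m=N-2\ge5$. Active players go on to buy regardless of their signals until only four remain. ∎
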